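# When Are Bayesian Neural Network Posteriors Unimodal Modulo Permutations? A Width Threshold for Smooth, Well-Specified Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

Permutation symmetries are widely held to make Bayesian neural network (BNN) posteriors multimodal, and symmetrizing a unimodal variational posterior has been proposed as the remedy. We study when this picture is correct. Consider an MLP of width $n$ and fixed depth, with a Gaussian prior and a smooth activation such as tanh or GELU. It observes $N=n^\beta$ uniform inputs of fixed dimension $d$, with noisy labels from a network drawn from the prior. If $\beta<1$, the posterior is within vanishing KL divergence of a *single* strongly log-concave, permutation invariant density. If $\beta>1$, its total variation distance from the set of unimodal (quasi-concave) densities tends to one. With two or more hidden layers, neither symmetrization nor any alignment of neurons moves this exponent. With one hidden layer, symmetrization helps. Mixtures of $e^n$ symmetrized unimodal densities succeed for $\beta<1+4/(d+2)$ and fail for $\beta>1+8/(d+1)$, whereas without symmetrization they fail for every $\beta>1$. The log-concave approximation extends to binary classification and, at larger polynomial widths, to arbitrary bounded datasets.

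## 1. Introduction

Relabeling the hidden neurons of an MLP does not change its function, so every mode of a BNN posterior comes with an orbit of equivalent modes. Variational inference (VI) usually fits a unimodal density to this posterior. Gelberg et al. (2024) argued that this mismatch causes underfitting, and that it worsens with width because equivalent modes move closer together. They proposed averaging the variational density over all permutations, and proved that this never lowers the evidence lower bound (ELBO).

Their diagnosis supposes that no unimodal density fits the posterior. Their remedy can be exact only if the posterior is unimodal *modulo* permutations. We examine both questions for the whole class of unimodal densities, so that the answers do not depend on a parametric family.

The deciding quantity turns out to be curvature. The data confine the weights to a shell of thickness about $N^{-1/2}$, and the nonlinearity bends this shell with curvature about $n^{-1/2}$. When $N\ll n$, the convexity of the prior absorbs the bending and the whole posterior becomes one log-concave piece. When $N\gg n$, only small convex sets fit inside the shell. A deep network then needs more pieces than it has permutations.

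**Contributions.** We work in the *standard setting* of Section 2: smooth activation, fixed depth and input dimension, uniform inputs, and $N=n^\beta$ well-specified regression labels.

1. For $\beta<1$, we prove that unimodal VI can be asymptotically exact without symmetrization. We also give finite-width versions for other data (Theorem 3.1).
2. For $\beta>1$, we bound from below the number of unimodal components needed to approximate the posterior (Theorem 4.1). With at least two hidden layers it exceeds the order of the symmetry group, which rules out symmetrization and alignment (Corollary 4.2).
3. For one hidden layer and $1<\beta<1+4/(d+2)$, we show that symmetrization reduces this number from $e^{\Omega(n\log n)}$ to $e^{o(n)}$ (Theorem 4.3).

| Variational family | Hidden layers | Distance $\to0$ if | Distance $\to1$ if |
|---|---|---|---|
| One unimodal density, or a mixture of $e^n$ | $\ge1$ | $\beta<1$ | $\beta>1$ |
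| One symmetrized unimodal density, or a mixture of $e^n$ | $\ge2$ | $\beta<1$ | $\beta>1$ |
| A mixture of $e^n$ symmetrized unimodal densities | $1$ | $\beta<1+\frac4{d+2}$ | $\beta>1+\frac8{d+1}$ |

*Table 1. Total variation distance from the posterior to each family, in the standard setting.*

**Related work.** Kurle et al. (2022) related likelihood invariances to the failure of mean-field VI. Coker et al. (2022) proved that wide mean-field networks with odd activations ignore the data. The idea that permutations account for the separation between solutions comes from work on linear mode connectivity (Entezari et al., 2022; Ainsworth et al., 2023). Rossi et al. (2023) and Sommer et al. (2024) studied mode connectivity in BNNs empirically.

Hron et al. (2022) showed that, for a fixed regression dataset, a wide posterior approaches a Gaussian after a nonlinear change of variables. For one hidden layer with fixed outer weights and an $\ell_1$ prior, McDonald and Barron (2024) wrote the posterior as a continuous mixture of log-concave densities, with a log-concave mixing law when there are enough parameters. Tiwary et al. (2026) study how width benefits posterior sampling. Our approximation is a single density in the original coordinates. Such approximations are known for concentrated posteriors in inverse problems (Nickl and Wang, 2024), but our posteriors do not concentrate near a point. To our knowledge, neither the threshold nor the lower bound against all symmetrized unimodal densities has appeared before.

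## 2. Preliminaries

**Notation.** We write $|\cdot|$ for the Euclidean norm and $\mathrm{TV}\in[0,1]$ for total variation distance. Constants $C$ may change from line to line. They depend on the depth, activation and noise level, and on $d$ only when inputs range over the cube $[0,1]^d$.

**Multilayer perceptrons.** A network with $L\ge1$ hidden layers of width $n$ is given by
$$z^1=W_1x+b_1,\qquad h^l=\varphi(z^l),\qquad z^{l+1}=n^{-1/2}W_{l+1}h^l+b_{l+1}\quad(1\le l\le L),$$
with scalar output $f^\omega=z^{L+1}$. The weights and biases form $\omega\in\mathbb R^D$, and $a=W_{L+1}^\top$ denotes the output weights. The prior is $p=\mathcal N(0,I_D)$. Unless stated otherwise, $\varphi$ is real-analytic and not affine, and each derivative $\varphi^{(k)}$, $k\ge1$, is bounded. Examples are tanh, sigmoid, softplus, GELU and SiLU.

**Bayesian deep learning.** Given data $(x_j,y_j)_{j\le N}$, the posterior is
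$$\pi(\omega)\propto p(\omega)e^{-\ell(\omega)},\qquad \ell(\omega)=\sum_j\mathrm{loss}(y_j,f^\omega(x_j)).$$
The loss is $(y-f)^2/2\sigma^2$ for regression, or $\log(1+e^f)-yf$ for labels in $\{0,1\}$. Labels are *well-specified* if they are generated by drawing $\omega\sim p$ and then $Y=(y_j)$ from the likelihood. We call the law of this pair the *joint law*. Under it, $\pi$ is the conditional law of $\omega$ given the data.

In the **standard setting**, $d,L,\varphi,\sigma$ and $\beta>0$ are fixed, $N=\lfloor n^\beta\rfloor$, and $n\to\infty$. The inputs are i.i.d. uniform on $[0,1]^d$, and the regression labels are well-specified.

**Unimodality.** A density $q$ is *unimodal* if every set $\{q\ge t\}$ is convex (Anderson, 1955). This includes Gaussians with any covariance, multivariate Student densities, all log-concave densities, and their restrictions to convex sets. A density is *$\mu$-strongly log-concave* if $-\log q-\mu|\omega|^2/2$ is convex. It then satisfies the log-Sobolev inequality (Bakry and Émery, 1985):
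$$\mathrm{KL}(\pi\|q)\le\frac1{2\mu}\,\mathbb E_\pi|\nabla\log(\pi/q)|^2. \tag{1}$$

**Symmetrization.** The group $G=(S_n)^L$ permutes the neurons within each hidden layer. It acts orthogonally and preserves $p$, $\ell$ and $\pi$. Following Gelberg et al. (2024), put
$$q^G(\omega)=\frac1{|G|}\sum_{g\in G}q(g^{-1}\cdot\omega).$$
The ELBO is $\mathcal L(q)=\log p(Y\mid X)-\mathrm{KL}(q\|\pi)$, and the symmetrized ELBO is $\mathcal L(q^G)$.

## 3. Unimodal Approximation of Wide Posteriors

**Merging of equivalent modes.** Our first result holds for both likelihoods. Its first case covers the standard setting with $\beta<1$.

**Theorem 3.1.** *There is a constant $C$ with the following property. Fix the inputs, and define $\kappa$ according to one of these cases.*

| Case | Inputs | Labels | Depth | $\kappa$ |
|---|---|---|---|---|
| (i) | in $[0,1]^d$ | well-specified | any | $(\log DN)^C\sqrt{N/n}$ |
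| (ii) | in the unit ball, any dimension | well-specified | $L=1$ | $(\log DN)^C\sqrt{N/n}$ |
| (iii) | in the unit ball, any dimension | well-specified | any | $(\log DN)^C N/\sqrt n$ |
| (iv) | in the unit ball, any dimension | arbitrary in $[-1,1]$ | any | $(N+\log D)^C/\sqrt n$ |

*Suppose $n\ge C$ and $\kappa\le1/2$. With probability at least $1-1/n$ over the labels, and always in case (iv), there is a $G$-invariant, $(1-\kappa)$-strongly log-concave density $q$ with*
$$\mathrm{KL}(q\|\pi)+\mathrm{KL}(\pi\|q)\le1/n.$$

The proof is in Appendix B. The density $\pi$ may still have many local maxima. The theorem says that its departures from log-concavity carry almost no mass. The main step is to replace the likelihood by a nearly convex one.

**Proposition 3.2.** *In each case of Theorem 3.1, for $n\ge C$ and with no restriction on $\kappa$, the following holds with the same probability. There is a $G$-invariant function $\tilde\ell$ such that $\tilde\ell+\kappa|\omega|^2/2$ is convex and $\mathbb E_\pi|\nabla\ell-\nabla\tilde\ell|^2\le1/n$.*

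A Hessian bound at typical weights would not suffice, because the segment between two typical weights leaves the typical set. We instead prove a tangent inequality for every *pair* of typical weights, and let $\tilde\ell$ be the supremum of the tangent paraboloids.

**Consequences for VI.**

**Corollary 3.3.** *The density $q$ of Theorem 3.1 has the following properties.*

1. *No variational posterior, symmetrized or not, exceeds its ELBO by more than $1/n$.*
2. *At its unique mode, all neurons within each hidden layer coincide.*
3. *It is the image of the prior under a $G$-equivariant, $(1-\kappa)^{-1/2}$-Lipschitz map.*

*Proof.* The first claim restates $\mathrm{KL}(q\|\pi)\le1/n$. The mode is unique by strong log-concavity, so $G$ fixes it. By Caffarelli (2000), the quadratic optimal transport map from $\mathcal N(0,I)$ to a $\mu$-strongly log-concave law is $\mu^{-1/2}$-Lipschitz. This map is unique and both laws are invariant, so it is equivariant. ∎

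Thus a density centered at a fully symmetric network can be essentially exact. For tanh networks and a fixed dataset, case (iv) applies in the same limit in which mean-field VI ignores the data (Coker et al., 2022). Unimodality alone therefore does not explain that failure.

At larger widths, the approximation also holds in total variation for ReLU.

**Corollary 3.4.** *Let $\varphi$ be ReLU and fix $L$ and $\beta<1/3$. Suppose $N\le n^\beta$ inputs lie in the unit ball of dimension $d\le n$, and labels are well-specified. Then the total variation distance from $\pi$ to the set of $G$-invariant, $\frac12$-strongly log-concave densities tends to zero in probability.*

The proof is in Appendix B.

## 4. Symmetrization Beyond the Threshold

**Counting unimodal components.** Let $\mathcal M(K)$ be the set of mixtures of at most $K$ unimodal densities. The components and their weights may depend on the data.

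**Theorem 4.1.** *Consider the standard setting with $\beta>1$. Let $c>0$ be arbitrary if $L\ge2$, and let $0<c<(\beta-1)(d+1)/8$ if $L=1$. Then*
$$\inf_{q\in\mathcal M(n^{cn})}\mathrm{TV}(q,\pi)\to1\quad\text{in probability.}$$

The proof is in Appendix C. We cut weight space into convex slices on which an average of the network's outputs is strongly convex. A unimodal density can hold this average nearly constant only by concentrating on a set of tiny volume. About half the neurons of the last hidden layer contribute directions to a slice. Each contributes $d+1$ directions when $L=1$, and any fixed number when $L\ge2$. Permutations supply only about $\log n$ nats per neuron at every depth.

**Symmetrization and alignment.** An *alignment rule* is a measurable map $\omega\mapsto g(\omega)\in G$, possibly depending on the data. Sorting, weight matching and activation matching are examples. The *aligned posterior* is the law of $g(\omega)\cdot\omega$ for $\omega\sim\pi$.

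**Corollary 4.2.** *In the standard setting, suppose that $L\ge2$ and $\beta>1$, or that $L=1$ and $\beta>1+8/(d+1)$. The following hold in probability, uniformly over $q\in\mathcal M(e^n)$ and over alignment rules.*

1. *$\mathrm{TV}(q^G,\pi)\to1$.*
2. *The gap $\log p(Y\mid X)-\mathcal L(q^G)$ tends to infinity.*
3. *The total variation distance between $q$ and the aligned posterior tends to one.*

*Proof.* The density $q^G$ has at most $e^n(n!)^L\le n^{(L+o(1))n}$ unimodal components, and Theorem 4.1 applies with some $c>L$. This gives the first claim. The second follows from $\mathrm{TV}^2\le1-e^{-\mathrm{KL}}$. For the third, the symmetrization of an aligned posterior is $\pi$, and symmetrization cannot increase total variation. ∎

**Where symmetrization helps.** The different exponent for one hidden layer reflects a real effect.

**Theorem 4.3.** *Consider the standard setting with $L=1$ and $1<\beta<1+4/(d+2)$. There are $c>0$ and data-dependent mixtures $q$ of at most $\exp(n^{1-c})$ strongly log-concave densities such that $\mathrm{TV}(q^G,\pi)\to0$ in probability.*

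The proof is in Appendix D. The exponent can be read in terms of the mode proximity studied by Gelberg et al. (2024). The posterior becomes nearly log-concave once each weight is localized to a scale of about $(n/N)^{1/4}$. Swapping a typical neuron with its nearest neighbor in $\mathbb R^{d+2}$ moves the weights by about $n^{-1/(d+2)}$. The theorem applies when the second scale is the smaller one.

## 5. Conclusion

In the standard setting with at least two hidden layers, symmetrized and unsymmetrized unimodal families have the same threshold exponent. Below it, one invariant log-concave density is asymptotically exact. Above it, the posterior is far from unimodal even modulo permutations. With one hidden layer, there is a range of sample sizes in which permutations account for almost all of the logarithm of the number of components.

**Limitations.** The density in Theorem 3.1 is not a practical variational family, and symmetrization may still improve restricted families such as Gaussians. The lower bounds concern weight space and do not imply poor predictions or slow sampling. They are proved only in the standard setting, which excludes ReLU and the $1/n$ output scaling used to study feature learning.

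**Future directions.** The case $\beta=1$ is open. For one hidden layer, the exact exponent for symmetrized mixtures is open, as is whether a single symmetrized component can succeed for some $\beta>1$. We also do not know whether case (iii) of Theorem 3.1 holds at nearly linear width. Corollary 3.3 suggests equivariant flows as a way to realize the approximation in practice.

## Appendix A. Near-Linearity of Wide Networks

We regard each neuron as an element of a Hilbert space $\mathcal H$ of functions of the input. For inputs in the cube, $\mathcal H$ is the Sobolev space $H^s((0,1)^d)$ with a fixed integer $s\ge d+2$. By Sobolev embedding, the derivatives of $u\in\mathcal H$ of order at most $s/2$ are uniformly bounded by $C\|u\|$. Each term of the Leibniz and Faà di Bruno formulas has at most one factor of higher order. Hence, for $\psi\in\{\varphi,\varphi',\varphi''\}$,
$$\sup|u|+\mathrm{Lip}(u)\le C\|u\|,\qquad\|u_1u_2\|\le C\|u_1\|\|u_2\|,\qquad\|\psi(u)\|\le C(1+\|u\|)^s. \tag{2}$$

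We also use a *pointwise* version, in which $\mathcal H=\mathbb R$ and all functions are evaluated at one input with $|x|\le1$. The last two bounds in (2) then hold with $s=1$, and no constant depends on $d$. Both lemmas below cover both versions.

For $u\in\mathcal H^n$, put $\|u\|_2^2=\sum_i\|u_i\|^2$ and $\|u\|_\infty=\max_i\|u_i\|$. Because $\mathcal H$ is a Hilbert space, $\|Wu\|_2\le\|W\|_{\rm op}\|u\|_2$ for every real matrix $W$.

Let $v^l=\partial f/\partial h^l$, so that $v^L=a/\sqrt n$. For $R\ge2$, let $E_R$ be the $G$-invariant set of weights with
$$\|W_l\|_{\rm op}\le R\sqrt n\ \ (l\ge2),\qquad\|z^l\|_\infty\le R\ \ (l\le L+1),\qquad\|v^l\|_\infty\le R/\sqrt n\ \ (l\le L).$$

**Lemma A.1.** *Under the prior, $(\mathbb E\|z_i^l\|^m)^{1/m}\le m^C$ for all $m\ge2$. If $M\ge\max(2,\log D)$ and $R\ge M^C$, then $p(E_R^c)\le e^{-M}$.*

*Proof.* For fixed $u_k\in\mathcal H$ and independent standard Gaussians $\gamma_k$,
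$$\Big(\mathbb E\Big\|\sum_k\gamma_ku_k\Big\|^m\Big)^{1/m}\le\sqrt m\,\Big(\sum_k\|u_k\|^2\Big)^{1/2}. \tag{3}$$
This gives the moment bound for $l=1$. Applying (3) conditionally on the earlier layers, followed by Minkowski's inequality and (2), gives
$$(\mathbb E\|z_i^{l+1}\|^m)^{1/m}\le C\sqrt m\,\big(1+(\mathbb E\|z_1^l\|^{sm})^{1/(sm)}\big)^s.$$
The moment bound follows by induction. Markov's inequality with $m=CM$ and a union bound control all the $z_i^l$. The operator norms obey the standard bound $\mathbb P(\|W_l\|_{\rm op}>2\sqrt n+t)\le e^{-t^2/2}$.

Finally, $v_k^l=n^{-1/2}\sum_ia_iJ_i$, where $J=\partial h^L/\partial h_k^l$ does not depend on $a$. The vector $J$ is obtained from a coordinate vector by alternately applying a matrix $W/\sqrt n$ and multiplying coordinatewise by $\varphi'(z)$. The bounds on the hidden layers therefore give $\|J\|_2\le M^C$. Apply (3) to $a$, conditionally on the hidden layers, and take another union bound. ∎

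The next lemma is a two-point, function-valued form of the Hessian bound of Liu et al. (2020). It makes no assumption about the segment between the two points.

**Lemma A.2.** *Let $\omega,\omega'\in E_R$ and $\Delta=\omega'-\omega$. Then $\mathrm{rem}=f^{\omega'}-f^\omega-\langle\nabla_\omega f^\omega,\Delta\rangle$ satisfies $\|\mathrm{rem}\|\le R^C|\Delta|^2/\sqrt n$.*

*Proof.* Write $\delta$ for the change in a quantity from $\omega$ to $\omega'$, and put $\rho_i^l=\delta h_i^l-\varphi'(z_i^l)\delta z_i^l$. Convex combinations of the two preactivations have norm at most $R$. Taylor's formula with integral remainder and (2) therefore give
$$\|\delta h_i^l\|\le R^C\|\delta z_i^l\|,\qquad\|\rho_i^l\|\le R^C\|\delta z_i^l\|^2.$$
We have $\|\delta z^1\|_2\le C|\Delta|$, $\|h^l\|_2\le R^C\sqrt n$, and
$$\delta z^{l+1}=n^{-1/2}\big(\delta W_{l+1}\,h^l+W'_{l+1}\,\delta h^l\big)+\delta b_{l+1}.$$
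By induction, $\|\delta z^l\|_2+\|\delta h^l\|_2\le R^C|\Delta|$.

Let $e^l$ be $\delta z^l$ minus the derivative of $z^l$ at $\omega$ in direction $\Delta$. Then $e^1=0$, $e^{L+1}=\mathrm{rem}$, and
$$e^{l+1}=n^{-1/2}W_{l+1}\big(\varphi'(z^l)\odot e^l+\rho^l\big)+n^{-1/2}\delta W_{l+1}\,\delta h^l.$$
Put $\bar v^l=\varphi'(z^l)\odot v^l$ and $\bar v^{L+1}=1$, so that $v^l=n^{-1/2}W_{l+1}^\top\bar v^{l+1}$. Pairing the recursion with $\bar v^{l+1}$ and telescoping gives
$$\mathrm{rem}=\sum_{l=1}^L\Big(v^l\cdot\rho^l+n^{-1/2}\,\bar v^{l+1}\cdot\delta W_{l+1}\,\delta h^l\Big). \tag{4}$$
The first summand has norm at most $R^C\|v^l\|_\infty\|\delta z^l\|_2^2$. The second has norm at most $Cn^{-1/2}\|\bar v^{l+1}\|_2|\Delta|\|\delta h^l\|_2$, and $\|\bar v^{l+1}\|_2\le R^C$. Both are at most $R^C|\Delta|^2/\sqrt n$. ∎

## Appendix B. Log-Concave Approximation Proofs

Put $\Lambda=DN$, and let $C_*$ be a large constant to be chosen last. Set $M=C_*\log\Lambda$ in cases (i)–(iii) and $M=C_*(N+\log\Lambda)$ in case (iv). Let $R$ be a sufficiently large fixed power of $M$. We take $n$ large in terms of $C_*$, so that $M\le\Lambda$. The constants $C$ below do not depend on $C_*$. Powers of $R$ are absorbed by the leading factor of $\kappa$.

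### Proof of Proposition 3.2

**Step 1: the typical set.** Let $r_j(\omega)=\partial_f\mathrm{loss}(y_j,f^\omega(x_j))$. We construct a $G$-invariant set $A\subseteq\{|\omega|\le\Lambda\}$, depending on the labels, such that $\mathbb E\,\pi(A^c)\le\Lambda^{C-C_*}$ and
$$\Big|\sum_jr_j(\omega)\,\mathrm{rem}(x_j)\Big|\le\frac\kappa2|\omega'-\omega|^2\qquad\text{for all }\omega,\omega'\in A. \tag{5}$$
The constraint $|\omega|\le\Lambda$ fails with prior probability at most $e^{-M}$, and we impose it in every case.

In cases (i)–(iii), $\mathbb E\,\pi(A^c)$ is the probability that $\omega\notin A$ under the joint law. Given $\omega$, the $r_j$ are independent, centered and uniformly sub-Gaussian. Let $k_j$ be vectors of norm at most $C$ in a Hilbert space, and let $\epsilon_j$ be independent signs. Symmetrization, the Khintchine–Kahane inequality and Minkowski's inequality give
$$\Big(\mathbb E\Big\|\sum_jr_jk_j\Big\|^m\Big)^{1/m}\le2\Big(\mathbb E\Big\|\sum_j\epsilon_jr_jk_j\Big\|^m\Big)^{1/m}\le Cm\sqrt N\qquad(m\ge2). \tag{6}$$

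*Case (i).* Let $k_j\in\mathcal H$ represent evaluation at $x_j$, so $\|k_j\|\le C$ by (2). Require $\omega\in E_R$ and $\|\sum_jr_jk_j\|\le R\sqrt N$. Lemma A.1 and (6) with $m=M$ give the probability bound. Cauchy–Schwarz and Lemma A.2 give (5).

*Case (iii).* Require $\max_j|r_j|\le R$, and that $\omega$ lie in the pointwise set $E_R$ for every $x_j$. A union bound controls the probability. Summing Lemma A.2 over $j$ gives (5).

*Case (iv).* Require that $\omega$ lie in the pointwise set $E_R$ for every $x_j$. Then $|r_j|\le CR$, and (5) follows as in case (iii). We have $\ell\ge0$ and $\mathbb E_p\ell\le CN$, so Jensen's inequality gives $\pi\le e^{CN}p$. Hence $\pi(A^c)\le(N+1)e^{CN-M}\le\Lambda^{C-C_*}$ once $C_*$ is large.

*Case (ii).* Let $\xi_j=(x_j,1)$. Suppose the incoming weights and bias of neuron $i$ change by $t\mathbf e$, where $|\mathbf e|=1$ and $0\le t\le2\Lambda$. Then
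$$\delta h_i(x_j)=t\,\psi^1_{ijt}(\mathbf e\cdot\xi_j),\qquad\rho_i(x_j)=t^2\psi^2_{ijt}(\mathbf e\cdot\xi_j),$$
where
$$\psi^k_{ijt}(u)=u^k\int_0^1(1-\lambda)^{k-1}\varphi^{(k)}\big(z_i(x_j)+\lambda tu\big)\,d\lambda.$$
These functions vanish at $u=0$. For $t>0$ their $u$-derivatives are $\varphi'(z+tu)$ and $(\varphi'(z+tu)-\varphi'(z))/t$, with $z=z_i(x_j)$. So they are $C$-Lipschitz on $|u|\le\sqrt2$, uniformly in $t$. On that range they are also $C$-Lipschitz in $t$.

The contraction principle (Ledoux and Talagrand, 1991, Theorem 4.12) says that coordinatewise $1$-Lipschitz maps fixing zero at most double the $L^m$ norm of the supremum of the absolute value of a Rademacher sum. Together with symmetrization and (6), it shows that
$$Z_{ikt}=\sup_{|\mathbf e|=1}\Big|\sum_jr_j\psi^k_{ijt}(\mathbf e\cdot\xi_j)\Big|$$
has $L^m$ norm at most $Cm\sqrt N$.

Impose the requirements of case (iii), and also $Z_{ikt}\le R^2\sqrt N$ for all $i$, $k\in\{1,2\}$ and $t\le2\Lambda$. The probability bound follows from a union bound over a grid in $t$ of spacing $1/N$, since rounding $t$ changes $Z_{ikt}$ by at most $CR$. By (4) and $|a_i|\le R$, the left side of (5) is at most
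$$R^2\sqrt{N/n}\,\sum_i\big(|a_i|t_i^2+|\delta a_i|\,t_i\big)\le R^C\sqrt{N/n}\,|\Delta|^2.$$

**Step 2: extension.** By Markov's inequality, with probability at least $1-1/n$ the labels satisfy
$$|Y|\le\Lambda^2,\qquad\pi(A^c)\le\Lambda^{C-C_*},\qquad\mathbb E_\pi(1+|\omega|)^{8L+8}\le\Lambda^C. \tag{7}$$
In case (iv) these always hold, the last because $\pi\le e^{CN}p$. Fix such labels.

The loss is convex in $f$, so (5) gives
$$\ell(\omega')\ge\ell(\omega)+\langle\nabla\ell(\omega),\omega'-\omega\rangle-\tfrac\kappa2|\omega'-\omega|^2\qquad(\omega,\omega'\in A). \tag{8}$$
For every $\omega'\in\mathbb R^D$, define $\tilde\ell(\omega')$ as the supremum of the right side of (8) over $\omega\in A$. This is the usual minimal extension by tangents (see Azagra and Mudarra, 2017). The function $\tilde\ell$ is $G$-invariant, and it equals $\ell$ on $A$ by (8). Moreover, $\tilde\ell+\kappa|\cdot|^2/2$ is a supremum of affine functions, hence convex.

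The network recursion gives the crude bound
$$\ell+|\nabla\ell|\le C(N+|Y|^2)(1+|\omega|)^{2L+2}.$$
The affine functions above therefore have slopes and intercepts bounded by $\Lambda^C$. The difference $\chi=\ell-\tilde\ell$ is locally Lipschitz and vanishes on $A$, so its gradient vanishes almost everywhere on $A$. Thus, almost everywhere,
$$|\chi|+|\nabla\chi|\le\Lambda^C(1+|\omega|)^{2L+2}\,\mathbf 1_{A^c}. \tag{9}$$
Cauchy–Schwarz and (7) give
$$\mathbb E_\pi\big(\chi^2+|\nabla\chi|^2\big)\le\Lambda^{C-C_*/2}. \tag{10}$$
Taking $C_*$ large proves the proposition. ∎

### Proof of Theorem 3.1

Let $q\propto p\,e^{-\tilde\ell}$. It is $G$-invariant and $(1-\kappa)$-strongly log-concave, and $\log(q/\pi)$ equals $\chi$ plus a constant. By (1) and (10), $\mathrm{KL}(\pi\|q)\le\Lambda^{C-C_*/2}$. Pinsker's inequality and (7) then give $q(A^c)\le\Lambda^{C-C_*/4}$.

The potential of $q$ is $(1-\kappa)|\omega|^2/2$ plus a convex $\Lambda^C$-Lipschitz function. Its minimizer therefore has norm at most $\Lambda^C$, and strong log-concavity gives $\mathbb E_q(1+|\omega|)^{4L+4}\le\Lambda^C$. By (9), (10) and Cauchy–Schwarz,
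$$\mathrm{KL}(q\|\pi)+\mathrm{KL}(\pi\|q)=\mathbb E_q\chi-\mathbb E_\pi\chi\le\Lambda^{C-C_*/8}.$$
This is at most $1/n$ for large $C_*$. ∎

### Proof of Corollary 3.4

Let $\varphi_\epsilon(z)=\epsilon\log(1+e^{z/\epsilon})$ with $\epsilon=n^{-1/6}$. This activation is $1$-Lipschitz, lies within $\epsilon$ of ReLU, and has $|\varphi_\epsilon''|\le1/\epsilon$. In the proof of case (iii), the activation enters only through $|\varphi(0)|$, $\sup|\varphi'|$, and the bound $|\rho_i^l|\le\sup|\varphi''|\,|\delta z_i^l|^2$. That case therefore holds for $\varphi_\epsilon$ with $\kappa=(\log n)^CN/(\epsilon\sqrt n)\to0$.

Under the prior, the $L^2$ distance between corresponding preactivations of the two networks grows by at most $\epsilon$ per layer. The KL divergence between the two joint laws is thus at most $CN\epsilon^2\to0$. It follows that the total variation distance between the label laws tends to zero, and so does the expected distance between the posteriors. ∎

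## Appendix C. Lower Bound Proof

We need three lemmas. The first says that a large convex set cannot lie mostly inside a thin curved shell. Its constant does not depend on the dimension.

**Lemma C.1.** *Let $K\subset\mathbb R^m$ be bounded and convex with $\mathrm{vol}(K)\ge\alpha^m$. Let $F$ be continuous and $\mu$-strongly convex on $K$. For every $t\in\mathbb R$ and $\tau>0$,*
$$\frac{\mathrm{vol}(K\cap\{t-\tau\le F\le t\})}{\mathrm{vol}(K)}\le13\Big(\frac{\tau}{\mu\alpha^2}\Big)^{1/3}.$$

*Proof.* Call the left side $\varepsilon$, and assume $\varepsilon>0$. Let $X$ be uniform on $K$. Gaussians maximize entropy for a given covariance, so some unit vector $\mathbf e$ has $\mathrm{Var}(\mathbf e\cdot X)\ge\alpha^2/25$. The density of $\mathbf e\cdot X$ is log-concave, hence bounded by the reciprocal of its standard deviation (Lovász and Vempala, 2007). It is therefore at most $5/\alpha$.

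Put $\Phi(u)=\mathbb P(F(X)\le u)$, so $\Phi(t)\ge\varepsilon$. Cut $K\cap\{F\le t\}$ into three parts of equal volume by hyperplanes orthogonal to $\mathbf e$. The two outer parts are at distance at least $\varepsilon\alpha/15$. By strong convexity, the midpoint of a point from each satisfies $F\le t-\lambda$, where
$$\lambda=\frac\mu8\Big(\frac{\varepsilon\alpha}{15}\Big)^2.$$
The Brunn–Minkowski inequality gives $\Phi(t-\lambda)\ge\Phi(t)/3$. It also shows that $\Phi$ is log-concave.

If $\tau\le\lambda$, it follows that $\Phi(t-\tau)\ge3^{-\tau/\lambda}\Phi(t)$. Level sets of $F$ have volume zero, so $\varepsilon\le(\tau/\lambda)\log3$. If $\tau>\lambda$, this last inequality is trivial. Rearranging gives $\varepsilon^3\le2000\,\tau/(\mu\alpha^2)$. ∎

In the rest of this appendix we work in the standard setting. Probabilities refer to the joint law together with the random inputs.

**Lemma C.2.** *With probability tending to one, $\pi(\omega)\le e^np(\omega)$.*

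*Proof.* Fix an integer $k\ge\max(2,\beta d,d)$ and apply Lemma A.1 with $s=d+k$. By Sobolev embedding, $\|f^\omega\|_{C^k}\le\log n$ with probability tending to one. The unit ball of $C^k([0,1]^d)$ has a uniform $\varepsilon$-net of logarithmic size at most $C\varepsilon^{-d/k}$ (Kolmogorov and Tikhomirov, 1959). So the ball of radius $\log n$ has an $N^{-1/2}$-net $\mathcal F$ with $\log|\mathcal F|=o(n)$.

For $f^\omega$ in this ball, let $\hat f$ be the nearest element of $\mathcal F$. Let $\bar p(Y)$ be the average likelihood over $\mathcal F$. Suppressing the inputs,
$$\frac{\pi(\omega)}{p(\omega)}=\frac{p(Y\mid f^\omega)}{p(Y)}\le|\mathcal F|\cdot\frac{p(Y\mid f^\omega)}{p(Y\mid\hat f)}\cdot\frac{\bar p(Y)}{p(Y)}.$$
Given $\omega$, the middle factor has mean $\exp\big(\sigma^{-2}\sum_j(f^\omega-\hat f)(x_j)^2\big)\le e^{1/\sigma^2}$. The last factor has mean one. Apply Markov's inequality to each. ∎

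Write the last hidden layer as $z_i^L(x)=w_i\cdot\xi(x)$, where $w_i$ contains the incoming weights and bias of neuron $i$. Here $\xi(x)=(x,1)$ if $L=1$, and $\xi(x)=(n^{-1/2}h^{L-1}(x),1)$ otherwise.

**Lemma C.3.** *Let $k=d+1$ if $L=1$, and let $k$ be any positive integer if $L\ge2$. Fix $\theta<1/2$ and $\eta>0$. There are a cube $Q\subseteq[0,1]^d$, disjoint compact intervals $I_1,\dots,I_J$, and $\gamma>0$, all independent of $n$, such that the following hold with probability at least $1-\eta$ for large $n$.*

- *(a) The set $P=\{j:x_j\in Q\}$ has at least $\gamma N$ elements.*
- *(b) The $k$-th largest eigenvalue of $S=|P|^{-1}\sum_{j\in P}\xi(x_j)\xi(x_j)^\top$ is at least $\gamma$.*
- *(c) At least $\theta n$ neurons are active. Neuron $i$ is called active, of type $\nu$, if $z_i^L(x_j)\in I_\nu$ for all $j\in P$ and $a_i\varphi''\ge\gamma$ on $I_\nu$.*

*Proof.* By Lemma A.1 and (2), $\mathbb E\|\xi\|_2^2\le C$. Choose a constant $R_0$ such that $\|\xi\|_2\le R_0$ with probability at least $1-\eta/2$. On this event, $\xi$ is $CR_0$-Lipschitz.

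For (c), condition on the inputs and on such a $\xi$. The pairs $(a_i,w_i)$ are i.i.d. The variable $z_i^L(0)$ is a centered Gaussian with variance in $[1,CR_0^2]$, and $\mathbb E\,\mathrm{Lip}(z_i^L)^2\le CR_0^2$.

Fix $\varepsilon>0$. The zeros of $\varphi''$ are isolated, so we can choose intervals $I_\nu$ that avoid them, and a margin $\zeta>0$, with the following property. With probability at least $1-\varepsilon$, the point $z_i^L(0)$ lies in some $I_\nu$ at distance at least $\zeta$ from its endpoints. Next choose a cube $Q$ with a corner at $0$, so small that $z_i^L$ varies by less than $\zeta$ on $Q$ with probability at least $1-\varepsilon$. These choices depend only on $\varepsilon$ and $R_0$.

The weight $a_i$ is an independent standard Gaussian. For small $\gamma$, each neuron is therefore active with probability at least $(1-2\varepsilon)(\frac12-\varepsilon)$. This exceeds $\theta$ for small $\varepsilon$, and Hoeffding's inequality gives (c). Part (a) follows from the law of large numbers, after decreasing $\gamma$.

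For (b), choose distinct points $x^1,\dots,x^k$ in the interior of $Q$, affinely independent if $L=1$. The Gram matrix of the vectors $\xi(x^i)$ converges in probability to $\Sigma^{L-1}$, by the law of large numbers applied layer by layer. Here
$$\Sigma^0_{ij}=1+x^i\cdot x^j,\qquad\Sigma^l_{ij}=1+\mathbb E\,\varphi(Z_i)\varphi(Z_j),\quad Z\sim\mathcal N(0,\Sigma^{l-1}).$$

We claim that $\Sigma^{L-1}$ is positive definite. For $L=1$ this is affine independence. A null vector $c$ of $\Sigma^1$ satisfies $\sum_ic_i\varphi(w\cdot x^i+b)=0$ for all $w,b$. Choose $w$ so that the numbers $t_i=w\cdot x^i$ are distinct, replace $w$ by $\lambda w$, and differentiate $m$ times at $\lambda=0$. This gives $\varphi^{(m)}(b)\sum_ic_it_i^m=0$ for all $m$ and $b$. Our assumptions imply that $\varphi$ is not a polynomial, so $c=0$ by the Vandermonde determinant. For $l\ge2$, the vector $Z$ has full support by induction. Then $\sum_ic_i\varphi(Z_i)=0$ almost surely forces $c=0$, which proves the claim.

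Take small disjoint balls in $Q$ around the $x^i$, and let $\bar\xi_i$ be the average of $\xi(x_j)$ over the inputs in the $i$-th ball. With probability tending to one, each ball contains at least $c_0N$ inputs, for a constant $c_0>0$. Jensen's inequality then gives $S\succeq c_0\sum_i\bar\xi_i\bar\xi_i^\top$. For a small fixed radius, the Lipschitz bound keeps the least eigenvalue of the Gram matrix of the $\bar\xi_i$ above a positive constant. Decreasing $\gamma$ once more gives (b). ∎

### Proof of Theorem 4.1

Choose $k$ as in Lemma C.3, $\theta<1/2$ and $0<\delta<(\beta-1)/4$ such that $\theta k\delta>c$. The hypothesis on $c$ makes this possible. Put $\alpha=n^{-\delta}$, and apply Lemma C.3 with an arbitrary $\eta>0$. Given the inputs, let $\Omega$ be the set of weights satisfying (b) and (c). If (a) fails, take $\Omega$ to be empty.

**The shell.** Let $F(\omega)$ and $\bar y$ be the averages of $f^\omega(x_j)$ and $y_j$ over $j\in P$. Define
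$$T=\{\omega:|F(\omega)-\bar y|\le N^{-1/2}\log n\},\qquad\Gamma=T\cap\Omega\cap\{\pi\le e^np\}.$$
Under the joint law, given the inputs, $F-\bar y\sim\mathcal N(0,\sigma^2/|P|)$. Lemmas C.2 and C.3 therefore give
$$\mathbb E\,\pi(\Gamma)\ge1-\eta-o(1). \tag{11}$$

**The slices.** Let $V$ be a measurably chosen span of $k$ leading eigenvectors of $S$. It depends only on the inputs and on the layers before layer $L$. Give inactive neurons type $0$. The *slice* through $\omega\in\Omega$ consists of all weights obtained by adding a vector of $V$ to each active $w_i$ without changing any type.

The slices partition $\Omega$. Each is a product of bounded polytopes in an affine space of dimension $m\ge\theta kn$. On a slice, the Hessian of $F$ is block diagonal, and its block for neuron $i$ is the restriction to $V$ of
$$\frac1{\sqrt n\,|P|}\sum_{j\in P}a_i\varphi''(z_i^L(x_j))\,\xi(x_j)\xi(x_j)^\top\succeq\frac\gamma{\sqrt n}S.$$
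Thus $F$ is $\gamma^2n^{-1/2}$-strongly convex on every slice.

To integrate over $\Omega$, fix one of the at most $(J+1)^n$ vectors of types and split each active $w_i$ orthogonally along $V$ and $V^\perp$. The coordinates other than the $V$-components then determine at most one slice, and Fubini's theorem applies.

**One unimodal density.** Let $q$ be unimodal. In a given slice, let $K_t$ be the convex set on which $q\ge t$. Let $U_q$ be the set of $\omega\in\Omega$ such that, in the slice through $\omega$, the set $K_{q(\omega)}$ has volume at most $\alpha^m$. It is measurable by Fubini's theorem.

Within a slice, $U_q$ lies in a nested union of sets of volume at most $\alpha^m$, so its volume is at most $\alpha^m$. The standard Gaussian density in the slice coordinates is at most one. Integrating over the other coordinates and summing over types gives
$$p(U_q)\le(J+1)^n\alpha^{\theta kn}. \tag{12}$$

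If $\omega\notin U_q$ and $t\le q(\omega)$, then $\mathrm{vol}(K_t)>\alpha^m$. The layer-cake formula and Lemma C.1 give
$$\int_{(\mathrm{slice}\,\cap\, T)\setminus U_q}q\ \le\int_{\{t>0:\ \mathrm{vol}(K_t)>\alpha^m\}}\mathrm{vol}(K_t\cap T)\,dt\ \le\ \varepsilon_n\int_{\mathrm{slice}}q,$$
where
$$\varepsilon_n=13\Big(\frac{2\sqrt n\,\log n}{\gamma^2\alpha^2\sqrt N}\Big)^{1/3}.$$
We have $\varepsilon_n\to0$ because $4\delta<\beta-1$. Integrating over the slices gives
$$q(\Gamma\setminus U_q)\le\varepsilon_n. \tag{13}$$

**Mixtures.** Let $\bar q$ be a mixture of unimodal densities $q_1,\dots,q_K$ with $K\le n^{cn}$, and put $\Gamma'=\Gamma\setminus\bigcup_iU_{q_i}$. By (13), $\bar q(\Gamma')\le\varepsilon_n$. Since $\pi\le e^np$ on $\Gamma$, (12) gives
$$\pi(\Gamma')\ge\pi(\Gamma)-e^n(J+1)^n\,n^{(c-\theta k\delta)n}.$$
Hence $\mathrm{TV}(\bar q,\pi)\ge\pi(\Gamma)-o(1)$, where the error term depends on neither $\bar q$ nor the data. The theorem follows from (11), since $\eta$ was arbitrary. ∎

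## Appendix D. Symmetrized Mixtures for One Hidden Layer

### Proof of Theorem 4.3

We condition on a noisy observation of the weights, as McDonald and Barron (2024) do. We make the observation discrete so that its orbits can be counted.

Choose $\delta$ with $(\beta-1)/4<\delta<1/(d+2)$, and put $\alpha=n^{-\delta}$. Given $\omega$, draw $t\in(\alpha\mathbb Z)^D$ with probability
$$P(t\mid\omega)\propto\exp\big(-|t-\omega|^2/2\alpha^2\big).$$
The Hessian of $-\log P(t\mid\omega)$ in $\omega$ is diagonal, with entries $\alpha^{-4}\mathrm{Var}(t_i\mid\omega_i)$. The ratio $\mathrm{Var}(t_i\mid\omega_i)/\alpha^2$ is a fixed positive, continuous, periodic function of $\omega_i/\alpha$. The Hessian is therefore at least $c_1\alpha^{-2}I$ for an absolute constant $c_1>0$.

Take $\tilde\ell$ from case (i) of Proposition 3.2. Its parameter satisfies $\kappa\le(\log n)^Cn^{(\beta-1)/2}=o(\alpha^{-2})$. For large $n$, every density
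$$q_t(\omega)\propto p(\omega)\,P(t\mid\omega)\,e^{-\tilde\ell(\omega)}$$
is thus $1$-strongly log-concave.

Let $\lambda_t=\mathbb E_\pi P(t\mid\omega)$ and $\pi_t=\pi\,P(t\mid\cdot)/\lambda_t$, so that $\pi=\sum_t\lambda_t\pi_t$. Convexity of KL and (1) give
$$\mathrm{KL}\Big(\pi\,\Big\|\,\sum_t\lambda_tq_t\Big)\le\sum_t\lambda_t\,\mathrm{KL}(\pi_t\|q_t)\le\tfrac12\mathbb E_\pi|\nabla\ell-\nabla\tilde\ell|^2\le\frac1{2n}.$$

Discard every $t$ with a coordinate larger than $\log n$ in absolute value, and renormalize. Under the joint law the $O(n)$ coordinates of $t$ are uniformly sub-Gaussian, so the discarded weight tends to zero in probability.

By invariance, $\lambda_{g\cdot t}=\lambda_t$ and $q_{g\cdot t}(\omega)=q_t(g^{-1}\cdot\omega)$. The terms in the orbit of $t$ therefore sum to a multiple of $q_t^G$. So the remaining mixture equals $q^G$, where $q$ has one component per orbit.

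Each neuron has $d+2$ weights, so its part of $t$ takes at most $B=(1+2\alpha^{-1}\log n)^{d+2}$ values. An orbit is determined by the number of neurons taking each value, together with the coordinate of the output bias. There are at most $B(n+1)^B$ orbits. Since $\delta(d+2)<1$, this is at most $\exp(n^{1-c})$ for some $c>0$ and all large $n$. ∎
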